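# The intercept of a multivariate partially linear model: a sharp smoothness threshold for almost all grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partially linear model is studied on the grid of mesh $1/m$ in $[0,1]^q$, $q\ge2$, with $n=(m+1)^q$ observations. The covariates and errors are iid with finite variances, and the functional component has Lipschitz index $\alpha$ and integral zero. Brown, Levine and Wang require $\alpha>q/2$ to estimate the intercept at the $\sqrt n$ rate. We show that for almost all $m$ the exact threshold is $q^2/(2q+2)$. Above it, a difference-based estimator of the intercept and slope has the same limit law as least squares with a known functional component. This holds as $m\to\infty$ outside a set of density zero that depends on that component. At or below the threshold no estimator has this property. Between the two thresholds we find the sharp exponent for the number of exceptional $m$. If $m$ is drawn uniformly from any $K$ values within a factor of two of each other, $\alpha<q/2$, and the errors are normal, the minimax rate for the intercept is $n^{-1/2}+(Kn)^{-\alpha/q}$. For the best randomized product design the threshold is $(q-1)/2$.

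*Key words and phrases:* Partial linear model, difference-based method, equispaced design, lower bound, large sieve, randomized quadrature.

## 1. Introduction

Partially linear models are attractive because their finite-dimensional part can often be estimated as precisely as in ordinary linear regression, although one component of the mean is left unspecified. This requires some smoothness of that component, and the requirement grows with the dimension of its argument. For observations on a $q$-dimensional grid, the customary condition is that the smoothness index exceed $q/2$. The same condition governs the asymptotic equivalence of regression and white noise; see Brown and Low (1996), Brown and Zhang (1998) and Reiß (2008).

We study the model

$$Y_{\mathbf i}=a+X_{\mathbf i}'\beta+f(U_{\mathbf i})+\varepsilon_{\mathbf i},\qquad U_{\mathbf i}=\mathbf i/m,\quad \mathbf i\in\{0,\dots,m\}^q, \tag{1.1}$$

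where $q\ge2$ and the sample size is $n=(m+1)^q$. The covariates and the errors are independent iid arrays with finite variances. The function $f$ lies in the Lipschitz ball $\Lambda^\alpha(M)$ on $S=[0,1]^q$, and the intercept is identified by $\int_Sf=0$.

Wang, Brown and Cai (2011) analyzed the case $q=1$ by differencing, and Brown, Levine and Wang (2016) extended the method to $q>1$. The fixed design results of the latter paper on $a$ and $\beta$ all assume $\alpha>q/2$, and this condition is described there as necessary for $\sqrt n$ estimation of the intercept. We ask how far it can be weakened.

For the slope, any $\alpha>0$ suffices, as in one dimension. For the intercept there is a familiar obstruction: a function in $\Lambda^\alpha(M)$ can vanish on the grid and still have an integral of order $m^{-\alpha}$. That function, however, is built for one value of $m$, while the limit theorems in question concern a fixed $f$ and growing $m$. What matters is how many different grids a single function can mislead.

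We answer this up to a constant factor. Let $B_m(f)$ be the integration error of the edge-corrected grid average defined in Section 2. For $0<\alpha<q/2$ and *every* finite nonempty set $\mathcal A$ of integers $m\ge q$,

$$\sup_{f\in\Lambda^\alpha(M)}\ \frac1T\sum_{m\in\mathcal A}m^q\,|B_m(f)|\ \asymp\ T^{-\alpha/q},\qquad T=\sum_{m\in\mathcal A}m^q. \tag{1.2}$$

The right side is the order of the error of an optimal quadrature rule with $T$ nodes. Thus a typical member of any family of grids is as accurate, in the worst case over $f$, as all members of the family pooled together.

There are about $L^{q+1}$ points in the grids with $m\le L$. Equating $L^{-\alpha(q+1)/q}$ with $L^{-q/2}$ gives the threshold

$$\alpha_q=\frac{q^2}{2q+2}.$$

For example, $\alpha_2=2/3$ and $\alpha_3=9/8$. If $\alpha>\alpha_q$, the pair $(a,\beta)$ is estimated as well as by least squares with known $f$, for all $m$ outside a set of density zero. If $\alpha\le\alpha_q$, no estimator achieves this. The exceptional set depends on $f$, so the result gives no guarantee at a prescribed $m$. A guarantee that is uniform in $f$ is obtained by drawing the single integer $m$ at random.

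The closest earlier work known to us is in numerical integration. Bakhvalov (1961), Kritzer, Kuo, Nuyens and Ullrich (2019), and Kuo, Nuyens and Wilkes (2023) improve lattice rules for periodic functions by using a random prime number of nodes. Their rules without a random shift are analyzed for absolutely convergent Fourier series, which here corresponds to $\alpha>q/2$. We have not found (1.2) or the threshold $\alpha_q$ in that literature.

Several ingredients of the proofs are borrowed. The lower bounds use the bump functions of Bakhvalov (1959), combined into random series as in the individual lower bounds of Antos, Györfi and Kohler (2000). Bounding a randomized rule through the union of its possible nodes is a standard device in the study of random bits; see Heinrich, Novak and Pfeiffer (2004). The upper bound sums over scales as in Dudley (1969). Its main step is a large sieve inequality for rational points grouped by denominator. Such a grouping in dimension at least two is familiar from Gallagher (1965).

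Section 2 treats deterministic grids and Section 3 treats random ones. Tests that involve the intercept are discussed in Section 4. The proofs are in the Appendix.

## 2. Deterministic design

In (1.1), the $X_{\mathbf i}\in\mathbb R^p$ are iid with mean $\mu$ and nonsingular covariance matrix $\Sigma$. The errors are iid with mean zero and variance $0<\sigma^2<\infty$, and are independent of the covariates. Neither law depends on $m$. Put

$$\vartheta=(a,\beta')',\qquad \Gamma=\mathbb E\,(1,X_{\mathbf i}')'(1,X_{\mathbf i}').$$

If $f$ were known, the least squares estimator of $\vartheta$ would have asymptotic covariance $\sigma^2\Gamma^{-1}$. For normal errors this is the efficiency bound.

Let $s$ be the largest integer strictly less than $\alpha$. The ball $\Lambda^\alpha(M)$ consists of the functions on $S$ whose partial derivatives of order at most $s$ are bounded by $M$, and whose derivatives of order $s$ satisfy $|Df(u)-Df(v)|\le M\|u-v\|^{\alpha-s}$. Its members with integral zero form $\Lambda_0^\alpha(M)$. We often use the inclusion $\Lambda^{\alpha'}(M)\subset\Lambda^\alpha(CM)$ for $\alpha'>\alpha$.

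The letters $c,C$ denote positive constants that do not depend on $m$ or $f$. "Uniformly" means uniformly over $a\in\mathbb R$, $\beta\in\mathbb R^p$ and $f\in\Lambda^\alpha_0(M)$. The density of a set of integers is its natural density.

The slope is estimated from the diagonal differences of Brown, Levine and Wang (2016). Take

$$\gamma=\lfloor\sqrt m\rfloor,\qquad d_0=\sqrt{\frac{\gamma}{\gamma+1}},\qquad d_1=\dots=d_\gamma=-\frac1{\sqrt{\gamma(\gamma+1)}}.$$

With $\mathbf 1=(1,\dots,1)$ and $R=\{0,\dots,m-\gamma\}^q$, define

$$D_{\mathbf i}=\sum_{j=0}^\gamma d_jY_{\mathbf i+j\mathbf 1},\qquad Z_{\mathbf i}=\sum_{j=0}^\gamma d_jX_{\mathbf i+j\mathbf 1},\qquad \hat\beta=\Big(\sum_{\mathbf i\in R}Z_{\mathbf i}Z_{\mathbf i}'\Big)^{-1}\sum_{\mathbf i\in R}Z_{\mathbf i}D_{\mathbf i}.$$

We set $\hat\beta=0$ if the matrix is singular.

The intercept is estimated by averaging the residuals, with modified weights near the edges of $S$. Fix an integer $\ell\ge1$ and let $m\ge\ell$. On each interval $[i/m,(i+1)/m]$, replace a function $g$ of one variable by its interpolating polynomial at the nodes

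$$\{\min(i,m-\ell)+j\}/m,\qquad j=0,\dots,\ell.$$

Integrating over $[0,1]$ gives a rule $m^{-1}\sum_{i=0}^mv_{m,i}\,g(i/m)$. The weights $v_{m,i}$ are bounded in terms of $\ell$. They equal one for $\ell\le i<m-\ell$, since such a node occupies each of the $\ell+1$ positions of the same stencil exactly once. Define

$$w_{\mathbf i}=m^{-q}\prod_{k=1}^qv_{m,i_k},\qquad B_m(f)=\sum_{\mathbf i}w_{\mathbf i}f(U_{\mathbf i})-\int_Sf,\qquad \hat a=\sum_{\mathbf i}w_{\mathbf i}(Y_{\mathbf i}-X_{\mathbf i}'\hat\beta).$$

We take $\ell=q$ unless stated otherwise. The estimator $\hat\vartheta=(\hat a,\hat\beta')'$ does not use $\alpha$ or $M$. A routine expansion reduces its analysis to that of $B_m(f)$.

**Lemma 2.1.** *Let $\alpha>0$. As $m\to\infty$, uniformly,*

$$\sqrt n\begin{pmatrix}\hat a-a-B_m(f)\\ \hat\beta-\beta\end{pmatrix}=\Gamma^{-1}\frac1{\sqrt n}\sum_{\mathbf i}\begin{pmatrix}1\\X_{\mathbf i}\end{pmatrix}\varepsilon_{\mathbf i}+o_P(1)\ \xrightarrow{L}\ N(0,\sigma^2\Gamma^{-1}).$$

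The next theorem is the precise form of (1.2).

**Theorem 2.2.** *Let $q\ge2$ and $0<\alpha<q/2$. There are constants $c,C>0$, depending only on $q,\alpha,M$, with the following properties. Let $\mathcal A$ be any finite nonempty set of integers $m\ge q$, and put $T=\sum_{m\in\mathcal A}m^q$.*

1. *Every $f\in\Lambda^\alpha(M)$ satisfies*
$$\sum_{m\in\mathcal A}m^q|B_m(f)|\le C\,T^{1-\alpha/q}. \tag{2.1}$$
2. *If $\tilde Q_m(f)$ is any function of the values of $f$ on the grid of mesh $1/m$, then*
$$\sup_{f\in\Lambda^\alpha(M)}\sum_{m\in\mathcal A}m^q\Big|\tilde Q_m(f)-\int_Sf\Big|\ge c\,T^{1-\alpha/q}.$$

To state the statistical consequences, define

$$E_f=\Big\{m\ge q:\ |B_m(f)|>\frac{m^{-q/2}}{\log m}\Big\},\qquad \tau=\frac{q^2}{2\alpha}-q.$$

Note that $\tau>0$ exactly when $\alpha<q/2$, and $\tau<1$ exactly when $\alpha>\alpha_q$.

**Theorem 2.3.** *Let $q\ge2$, $\alpha>\alpha_q$ and $f\in\Lambda_0^\alpha(M)$. Then $E_f$ has density zero, and*

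$$\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{L}N(0,\sigma^2\Gamma^{-1})\qquad\text{as } m\to\infty,\ m\notin E_f.$$

*If $\alpha>q/2$, the set $E_f$ is finite. If $\alpha<q/2$, then for all $x\ge2$,*

$$|E_f\cap[1,x]|\le C\,x^\tau(\log x)^{q/\alpha}. \tag{2.2}$$

Neither the threshold $\alpha_q$ nor the exponent $\tau$ can be improved by another estimator. This remains so if $\beta$ and the laws of the covariates and errors are known.

**Theorem 2.4.** *Let $q\ge2$ and $\beta=0$, and let $\tilde a_m$ be any sequence of estimators.*

1. *If $0<\alpha\le\alpha_q$, there are $a$ and $f\in\Lambda_0^\alpha(M)$ such that $\sqrt n(\tilde a_m-a)$ does not converge to a law symmetric about zero along any set of $m$ of density one.*
2. *Let $0<\alpha<q/2$. Let $\mathcal A$ be any infinite set of positive integers with $|\mathcal A\cap[1,x]|=O(x^d)$ for some $d<\tau$. Then there are $a$ and $f\in\Lambda^\alpha_0(M)$ such that $\sqrt n\,|\tilde a_m-a|\to\infty$ in probability along a subset of $\mathcal A$ of relative density one.*

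When $\alpha<\alpha_q$, part 2 applies to the set of all positive integers, so the $\sqrt n$ rate fails for almost all $m$. For every $\alpha<q/2$ it applies to the powers of two. Hence $q/2$ is the correct threshold if every $m$ must be covered, or if the grid is refined by repeated halving.

**Remark 2.5.** *Lemma 2.2 of Brown, Levine and Wang (2016) uses the unweighted mean of the residuals. Some edge correction is needed even for polynomials. For $f(u)=u_1^2-1/3$, the unweighted grid mean of $f$ is $1/(6m)$, which is not $o(n^{-1/2})$ when $q\ge2$. Also, the limiting variance of the intercept is $\sigma^2(1+\mu'\Sigma^{-1}\mu)$, which reduces to the value $\sigma^2$ given there when $\mu=0$.*

**Remark 2.6.** *Inequality (2.1) is false for $q=1$, by an example in the manner of Duffin and Schaeffer (1941). Take $\mathcal A=\{k!/j:1\le j\le k\}$. All these grids lie in the grid of mesh $1/k!$. A function of $\Lambda^\alpha(M)$ can vanish there and have integral at least $c(k!)^{-\alpha}$. The ratio of the two sides of (2.1) is then at least $c(T/k!)^\alpha\ge c(\log k)^\alpha$.*

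## 3. Random design case

We now let the experimenter draw the design at random, independently of the covariates and errors. The realized design is known, and probabilities include this draw. Throughout, $L\to\infty$ is an integer and $N=L^q$. The grids used below have between $N$ and $3^qN$ points.

**Theorem 3.7.** *Let $q\ge2$ and $0<\alpha<q/2$.*

1. *Let $m$ be uniform on any set of $K$ integers in $[L,2L]$. Then, uniformly in the parameters and in the choice of the set,*
$$|\hat a-a|=O_P\big(N^{-1/2}+(KN)^{-\alpha/q}\big).$$
*If $K/L^\tau\to\infty$, then $\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{L}N(0,\sigma^2\Gamma^{-1})$ uniformly.*
2. *Let the design be drawn, with arbitrary probabilities, from any list of $K$ subsets of $S$ with at most $3^qN$ points each. Every estimator $\tilde a$ satisfies*
$$\sup_{a,f}P\big(|\tilde a-a|\ge c(KN)^{-\alpha/q}\big)\ge\tfrac12.$$
*If the errors are normal, also $\sup_{a,f}P(|\tilde a-a|\ge cN^{-1/2})\ge\frac14$. The constant does not depend on $K$, $L$ or the list.*

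For normal errors, any $K$ grids with sizes in $[L,2L]$ therefore form a rate-optimal list of $K$ designs, whatever the arithmetic relations among the sizes. If all the integers in $[L,2L]$ are used, the minimax rate is

$$N^{-1/2}+N^{-\alpha(q+1)/q^2},$$

as against $N^{-1/2}+N^{-\alpha/q}$ for a single grid. The parametric rate is attained exactly when $\alpha\ge\alpha_q$.

A further gain comes from using different meshes $1/m_1,\dots,1/m_q$ on the different axes. On such a grid we use the weights $\prod_k(v_{m_k,i_k}/m_k)$ and take differences along the diagonal of the index set, with $\gamma=\lfloor(\min_km_k)^{1/2}\rfloor$. More generally, a *product design* is a set $A_1\times\dots\times A_q$ with finite factors $A_k\subset[0,1]$.

**Theorem 3.8.** *Let $q\ge2$.*

1. *Let $\alpha>1/2$, and let $m_1,\dots,m_q$ be independent and uniform on $\{L,\dots,2L\}$. Then, uniformly,*
$$|\hat a-a|=O_P\big(N^{-1/2}+N^{-(2\alpha+1)/(2q)}\big).$$
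*If $\alpha>(q-1)/2$, then $\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{L}N(0,\sigma^2\Gamma^{-1})$ uniformly.*
2. *Let $\alpha>0$. For every random product design with at most $3^qN$ points and every estimator $\tilde a$,*
$$\sup_{a,f}P\big(|\tilde a-a|\ge cN^{-(2\alpha+1)/(2q)}\big)\ge\tfrac12.$$

Thus no randomization of a product design lowers the threshold below $(q-1)/2$. Since

$$\alpha_q=\frac{q-1}2+\frac1{2q+2},$$

a single random integer already gives the fraction $q/(q+1)$ of the possible reduction.

**Remark 3.9.** *Systematic sampling usually randomizes the origin of the grid and keeps its mesh fixed. This leaves the threshold at $q/2$. Let $\phi\ge0$ be smooth, nonzero and $1$-periodic, and let it vanish on half a period. Under a uniform shift, the regression functions $0$ and $cm^{-\alpha}\phi(mu_1)$ agree on the design with probability at least $1/2$. Their integrals differ by a multiple of $m^{-\alpha}$.*

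## 4. Tests involving the intercept

Consider the hypothesis $H\vartheta=0$, where $H$ is an $r\times(p+1)$ matrix of rank $r$. Let $\hat\Gamma$ be the sample mean of $(1,X_{\mathbf i}')'(1,X_{\mathbf i}')$, and define

$$\hat\sigma^2=\frac1{|R|}\sum_{\mathbf i\in R}(D_{\mathbf i}-Z_{\mathbf i}'\hat\beta)^2,\qquad W=\frac{n\,(H\hat\vartheta)'(H\hat\Gamma^{-1}H')^{-1}H\hat\vartheta}{\hat\sigma^2}.$$

**Theorem 4.10.** *Let $q\ge2$.*

1. *Suppose $\alpha>\alpha_q$. If $f\in\Lambda_0^\alpha(M)$ is fixed and $\sqrt nH\vartheta\to b$, then, as $m\to\infty$ outside $E_f$, the statistic $W$ converges in law to the $\chi^2_r$ distribution with noncentrality $b'(H\Gamma^{-1}H')^{-1}b/\sigma^2$. If $m$ is uniform on $\{L,\dots,2L\}$, then $W\xrightarrow{L}\chi^2_r$ uniformly over the null hypothesis.*
2. *Suppose $0<\alpha<\alpha_q$ and $m$ is uniform on $\{L,\dots,2L\}$. There are alternatives with $\sqrt N\,a\to\infty$ against which no test of $a=0$ has power greater than its size.*

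## 5. Appendix

### Proof of Lemma 2.1

The proof also covers the rectangular grids of Section 3, with $m=\min_km_k$.

Let $\mathsf D$ be the $n\times n$ matrix that forms the differences at indices in $R$ and has zero rows elsewhere. Its operator norm is at most $\sum_j|d_j|\le2$. In the Frobenius norm,

$$\|\mathsf D-I\|_F^2=2(1-d_0)|R|+n-|R|=o(n).$$

Hence $\|\mathsf D'\mathsf D-I\|_F\le3\|\mathsf D-I\|_F=o(\sqrt n)$.

Let $V$ have rows $(X_{\mathbf i}-\mu)'$, and let $\mathbf f$ be the vector of the values $f(U_{\mathbf i})$. Since $\sum_jd_j=0$, the differenced covariate matrix is $Z=\mathsf DV$, and

$$\|\mathsf D\mathbf f\|^2\le Cn(\gamma/m)^{2\min(\alpha,1)}=o(n).$$

Independence now gives

$$\begin{aligned}
\mathbb E\|Z-V\|_F^2&=\operatorname{tr}(\Sigma)\,\|\mathsf D-I\|_F^2=o(n),\\
\mathbb E\|V'(\mathsf D'\mathsf D-I)\varepsilon\|^2&=\sigma^2\operatorname{tr}(\Sigma)\,\|\mathsf D'\mathsf D-I\|_F^2=o(n),\\
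\mathbb E\|V'\mathsf D'\mathsf D\mathbf f\|^2&\le4\operatorname{tr}(\Sigma)\,\|\mathsf D\mathbf f\|^2=o(n).
\end{aligned}$$

The first line and the law of large numbers show that $Z'Z/n\to\Sigma$ in probability. When $Z'Z$ is invertible, $\hat\beta-\beta=(Z'Z)^{-1}V'\mathsf D'\mathsf D(\mathbf f+\varepsilon)$. Therefore

$$\sqrt n(\hat\beta-\beta)=\Sigma^{-1}V'\varepsilon/\sqrt n+o_P(1).$$

All the weights $w_{\mathbf i}$ are $O(1/n)$, and all but $O(n/m)$ of them equal $n^{-1}\{1+O(1/m)\}$. Thus $\sum_{\mathbf i}(w_{\mathbf i}-1/n)^2=o(1/n)$. The weights sum to one, so

$$\begin{aligned}\hat a-a-B_m(f)&=\sum_{\mathbf i}w_{\mathbf i}\varepsilon_{\mathbf i}-\Big(\sum_{\mathbf i}w_{\mathbf i}X_{\mathbf i}\Big)'(\hat\beta-\beta)\\&=\bar\varepsilon-\mu'(\hat\beta-\beta)+o_P(n^{-1/2}).\end{aligned}$$

The vector $\Gamma^{-1}(1,x')'$ has blocks $1-\mu'\Sigma^{-1}(x-\mu)$ and $\Sigma^{-1}(x-\mu)$. This proves the expansion, and the central limit theorem gives the limit law. All remainder bounds are uniform.

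For later use, the residual vector $\mathsf D(\mathbf f+\varepsilon)-Z(\hat\beta-\beta)$ differs from $\varepsilon$ by $o_P(\sqrt n)$ in norm. Hence $\hat\sigma^2\to\sigma^2$ in probability, uniformly. $\square$

### Proof of Theorem 2.2

We need three lemmas. The first replaces the cube by a torus, the second is the arithmetic estimate, and the third supplies the functions for the lower bounds.

Fix an even $C^\infty$ function $\Phi$ supported in $[-\frac12,\frac12]^q$, with integral one and vanishing moments of orders $1,\dots,\ell$. Put

$$\Phi_j(x)=2^{jq}\Phi(2^jx),\qquad \psi_0=\Phi_0,\qquad\psi_j=\Phi_j+\Phi_{j-1}\quad(j\ge1).$$

Then $\psi_j$ is supported in $\|x\|_\infty\le2^{-j}$, it has $\|\psi_j\|_1\le C$, and its derivatives of order $r$ are $O(2^{j(q+r)})$. For every $t>0$, its Fourier transform satisfies

$$|\hat\psi_j(k)|^2\le C_t(1+2^{-j}\|k\|_\infty)^{-t}. \tag{5.1}$$

Let $\lambda$ be Lebesgue measure, and define the $\mathbb Z^q$-periodic signed measure

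$$\nu_m=\sum_{\mathbf i\in\mathbb Z^q}\delta_{\mathbf i/m}-m^q\lambda.$$

**Lemma 5.11.** *Let $q\ge1$, $\ell\ge1$ and $0<\alpha<\ell$. For $f\in\Lambda^\alpha(M)$ and a finite set $\mathcal A$ of integers $m\ge\ell$, put $s_m=\operatorname{sign}B_m(f)$. Then, with $C$ independent of $\mathcal A$,*

$$\sum_{m\in\mathcal A}m^q|B_m(f)|\le C\sum_{j\ge0}2^{-j\alpha}\Big\|\psi_j*\sum_{m\in\mathcal A}s_m\nu_m\Big\|_{L^1(S)}+C\sum_{m\in\mathcal A}m^{q-1-\alpha}. \tag{5.2}$$

*Proof.* By Whitney's extension theorem (Stein (1970), Chapter VI), $f$ extends to $\mathbb R^q$ so that the inequalities defining $\Lambda^\alpha(CM)$ hold everywhere. Put $g_0=\Phi_0*f$ and $g_j=(\Phi_j-\Phi_{j-1})*f$. Taylor's formula and the moment conditions give $\|g_j\|_\infty\le C2^{-j\alpha}$. Moreover,

$$\sum_{j=0}^J\psi_j*g_j=\Phi_J*\Phi_J*f\to f$$

in the supremum norm. With $\rho_m=m^q(\sum_{\mathbf i}w_{\mathbf i}\delta_{U_{\mathbf i}}-\lambda|_S)$, it follows that

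$$m^qB_m(f)=\sum_{j\ge0}\int g_j\cdot(\psi_j*\rho_m). \tag{5.3}$$

Let $\Delta_{m,j}=\psi_j*\rho_m-1_S\cdot(\psi_j*\nu_m)$. The interior weights equal $m^{-q}$. So $\Delta_{m,j}$ vanishes outside the layer of points within distance $2^{-j}+\ell/m$ of $\partial S$, measured in the maximum norm.

Suppose $2^j\ge m$. On this layer, both convolutions involve only the mass within distance $(\ell+2)/m$ of $\partial S$. Both measures have total variation $O(m^{q-1})$ there. Hence $\|\Delta_{m,j}\|_1\le Cm^{q-1}$.

Suppose $2^j<m$. By construction, $\rho_m$ is a sum of signed measures, one for each grid cell in $S$. Each has total variation at most $C$, is supported within distance $\ell/m$ of its cell, and annihilates polynomials of degree at most $\ell$. The measure $\nu_m$ has such a decomposition over the cells of $\mathbb R^q$, obtained by using the nodes $i/m,\dots,(i+\ell)/m$ for every interval $[i/m,(i+1)/m]$.

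At most $C(m2^{-j})^q$ cells contribute to either convolution at a given point. By Taylor's formula each contributes at most $C2^{j(q+\ell+1)}m^{-\ell-1}$. The layer has volume $O(2^{-j})$, so $\|\Delta_{m,j}\|_1\le Cm^{q-1}(2^j/m)^\ell$.

Since $0<\alpha<\ell$, the two cases give

$$\sum_{j\ge0}2^{-j\alpha}\|\Delta_{m,j}\|_1\le Cm^{q-1-\alpha}.$$

Multiplying (5.3) by $s_m$ and summing over $m$ proves (5.2). $\square$

For $x\in\mathbb Q^q/\mathbb Z^q$, let $\operatorname{den}(x)$ be the least positive integer $d$ with $dx=0$. Let $G_m=\{x:mx=0\}$, a group with $m^q$ elements. The usual large sieve inequality has a term that depends on the spacing of the points. The next inequality has no such term. As usual, $\zeta(t)=\sum_{r\ge1}r^{-t}$.

**Lemma 5.12.** *Let $q\ge2$. Let $h$ be a finitely supported real function on $\mathbb Q^q/\mathbb Z^q$ such that $h(x)$ depends only on $\operatorname{den}(x)$. Put $\hat h(k)=\sum_xh(x)e^{-2\pi\mathrm i\,k'x}$ for $k\in\mathbb Z^q$. Then for every $y>0$,*

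$$\sum_{0<\|k\|_\infty\le y}|\hat h(k)|^2\le3^q\zeta(q)\,y^q\sum_xh(x)^2. \tag{5.4}$$

*Proof.* By Möbius inversion, $h$ is a finite linear combination of indicators of the groups $G_d$. The transform of $1_{G_d}$ equals $d^q$ if $d$ divides every coordinate of $k$, and zero otherwise. Hence there is a function $\varphi$ with $\hat h(k)=\varphi(\gcd k)$ for all $k\ne0$.

The number of $k$ with $0<\|k\|_\infty\le y$ and $\gcd k=r$ is at most $(2\lfloor y/r\rfloor+1)^q-1\le(3y/r)^q$. So the left side of (5.4) is at most

$$(3y)^q\sum_{r\ge1}r^{-q}|\varphi(r)|^2.$$

To bound this series, average $|\hat h(k)|^2$ over $\|k\|_\infty\le z$ and let $z\to\infty$. By orthogonality of characters, the limit is $\sum_xh(x)^2$. On the other hand, for $q\ge2$ the vectors with coprime coordinates have density $1/\zeta(q)$ (Nymann (1972)). Those with $\gcd k=r$ therefore have density $r^{-q}/\zeta(q)$. Retaining only the terms with $\gcd k\le r_0$, and then letting $r_0\to\infty$, gives

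$$\frac1{\zeta(q)}\sum_{r\ge1}r^{-q}|\varphi(r)|^2\le\sum_xh(x)^2.\qquad\square$$

**Lemma 5.13.** *Let $\alpha,M>0$.*

1. *If $P\subset S$ has at most $T$ points, $T\ge1$, there is $g\in\Lambda^\alpha(M/2)$ that vanishes on $P$ and has $\int_Sg\ge cT^{-\alpha/q}$. The constant depends only on $q,\alpha,M$.*
2. *Suppose that $\alpha$ is not an integer and that $|P_j|=O(2^{bj})$, where $P_j\subset S$ and $b>0$. There are functions $g_j$, $j\ge1$, vanishing on $P_j$ and with $\int_Sg_j\ge c2^{-jb\alpha/q}$, such that $\sum_j\xi_jg_j\in\Lambda^\alpha(M/2)$ for every sequence $\xi_j\in[0,1]$.*

*Proof.* Divide $S$ into $k^q$ equal cubes, where $k=\lceil(2T)^{1/q}\rceil$. At least half of them have no point of $P$ in their interior. Fix a nonzero $C^\infty$ function $\phi\ge0$ with compact support in $(0,1)^q$. Put

$$g(u)=\kappa k^{-\alpha}\sum_{\mathbf z}\phi(ku-\mathbf z),$$

where $\mathbf z/k$ ranges over the lower corners of the empty cubes. Then $g$ vanishes on $P$ and $\int g\ge\frac12\kappa k^{-\alpha}\int\phi$. Its derivatives of order $r\le s+1$ are bounded by $C\kappa k^{r-\alpha}$. So its derivatives of order $s$ satisfy

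$$|Dg(u)-Dg(v)|\le C\kappa\min\{k^{s-\alpha},\,k^{s+1-\alpha}\|u-v\|\}. \tag{5.5}$$

The right side is at most $C\kappa\|u-v\|^{\alpha-s}$. Taking $\kappa$ small proves part 1.

For part 2, use this construction with $k=k_j\asymp2^{bj/q}$. Since $s<\alpha<s+1$, the right sides of (5.5) decay geometrically on both sides of the index at which $k_j\asymp\|u-v\|^{-1}$. Their sum is thus at most $C\kappa\|u-v\|^{\alpha-s}$. The bounds on the derivatives of order at most $s$ are also summable. Again take $\kappa$ small. $\square$

We now prove part 1 of the theorem. Set $s_m=0$ for $m\notin\mathcal A$. A point $x$ lies in $G_m$ exactly when $m=e\operatorname{den}(x)$ for some positive integer $e$. Hence

$$\sum_{m\in\mathcal A}s_m1_{G_m}=\sum_{e\ge1}h_e,\qquad h_e(x)=s_{e\operatorname{den}(x)},$$

and only finitely many $h_e$ are nonzero. Each $h_e$ depends only on the denominator and satisfies $|h_e|\le1$. Its support lies in the union of the groups $G_{m/e}$ over the $m\in\mathcal A$ divisible by $e$. The support therefore has at most $T_e=Te^{-q}$ points.

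Let $\eta_e$ be the periodic measure $\sum_xh_e(x)\delta_x-\hat h_e(0)\lambda$. Then $\sum_ms_m\nu_m=\sum_e\eta_e$. The total variation of $\eta_e$ over one period is at most $2T_e$, so

$$\|\psi_j*\eta_e\|_{L^1(S)}\le CT_e.$$

For a second bound, apply Parseval's identity and split the frequencies at $2^j,2^{j+1},\dots$. Lemma 5.12 and (5.1) with $t=q+1$ give

$$\begin{aligned}\|\psi_j*\eta_e\|_{L^2(S)}^2&=\sum_{k\ne0}|\hat\psi_j(k)|^2|\hat h_e(k)|^2\\&\le C\sum_{r\ge0}2^{-r(q+1)}2^{(j+r)q}\,T_e\le C2^{jq}T_e.\end{aligned}$$

The $L^1(S)$ norm is at most the $L^2(S)$ norm. Since $0<\alpha<q/2$, splitting the next sum at $2^{jq}=T_e$ yields

$$\sum_{j\ge0}2^{-j\alpha}\|\psi_j*\eta_e\|_{L^1(S)}\le C\sum_{j\in\mathbb Z}2^{-j\alpha}\min\{T_e,\,2^{jq/2}T_e^{1/2}\}\le CT_e^{1-\alpha/q}.$$

Summing over $e$ bounds the first term on the right of (5.2) by $C\zeta(q-\alpha)T^{1-\alpha/q}$. The series converges because $q-\alpha>q/2\ge1$. For the second term, Hölder's inequality gives

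$$\sum_{m\in\mathcal A}m^{q-\alpha}m^{-1}\le T^{1-\alpha/q}\,\zeta(q/\alpha)^{\alpha/q}.$$

This proves (2.1).

For part 2, the union of the grids has at most $2^qT$ points. Take $g$ from Lemma 5.13(1) for this union. Then $\tilde Q_m(g)=\tilde Q_m(-g)$ for every $m\in\mathcal A$. The weighted sums of errors at $g$ and at $-g$ therefore add up to at least $2T\int g\ge cT^{1-\alpha/q}$. $\square$

### Proof of Theorem 2.3

Outside $E_f$ we have $\sqrt nB_m(f)\to0$, so the limit law follows from Lemma 2.1.

The rule is exact on each cell for polynomials of degree at most $q$. Hence $|B_m(f)|\le Cm^{-\min(\alpha,q+1)}$, and $E_f$ is finite if $\alpha>q/2$.

Let $\alpha<q/2$, and let $K=|E_f\cap[L,2L]|$ for some $L\ge2$. Applying (2.1) to this set gives

$$\frac{KL^{q/2}}{\log(2L)}\le C(KL^q)^{1-\alpha/q}.$$

Thus $K\le CL^\tau\{\log(2L)\}^{q/\alpha}$. Since $\tau>0$, summing over powers of two proves (2.2). Since $\tau<1$, the set $E_f$ has density zero. For $\alpha=q/2$, apply this conclusion with any index in $(\alpha_q,q/2)$. $\square$

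### Proof of Theorem 2.4

Every $g\in\Lambda^\alpha(M/2)$ equals $a+f$ with $a=\int g$ and $f=g-\int g\in\Lambda_0^\alpha(M)$. For a series $g_\xi=\sum_j\xi_jg_j$ from Lemma 5.13(2), write $a_\xi$ for its integral and $P_\xi,\mathbb E_\xi$ for the corresponding probability and expectation. The radius in that lemma is arbitrary, so we may apply it with an index larger than $\alpha$ and still have $g_\xi\in\Lambda^\alpha(M/2)$.

*Part 1.* The number $\alpha_q$ is not an integer, because $q+1$ is coprime to $q^2$. Apply Lemma 5.13(2) with index $\alpha_q$, with $P_j$ the union of all grids with $m\le2^j$, and with $b=q+1$. Then $\int g_j\ge c2^{-jq/2}$.

For $\xi\in\{0,1\}^{\mathbb N}$, let $\xi^j$ be obtained by changing the $j$th coordinate. If $2^{j-1}<m\le2^j$, the data have the same law under $\xi$ and $\xi^j$, whereas

$$\sqrt n\,|a_\xi-a_{\xi^j}|\ge c_0>0. \tag{5.6}$$

Define the bounded measurable functions

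$$F_j(\xi)=2^{1-j}\sum_{2^{j-1}<m\le2^j}\big|\mathbb E_\xi\arctan\{\sqrt n(\tilde a_m-a_\xi)\}\big|.$$

Suppose the assertion is false. Then for every $\xi$, the variable $\sqrt n(\tilde a_m-a_\xi)$ converges in law under $P_\xi$, along a set of density one, to a symmetric variable $Z_\xi$. Consequently $F_j(\xi)\to0$. By (5.6), the equality of the two data laws and the monotonicity of the arctangent,

$$\liminf_{j\to\infty}F_j(\xi^j)\ge\mathbb E\arctan(Z_\xi+c_0)>0$$

for every $\xi$.

Now let the coordinates of $\xi$ be independent fair coin tosses. Dominated convergence gives $\mathbb EF_j(\xi)\to0$, while Fatou's lemma gives $\liminf_j\mathbb EF_j(\xi^j)>0$. This is a contradiction, since $\xi$ and $\xi^j$ have the same distribution.

*Part 2.* Since $d<\tau$, there is a noninteger $\alpha'\ge\alpha$ with

$$\delta=\frac q2-\frac{\alpha'(q+d)}q>0.$$

Apply Lemma 5.13(2) with index $\alpha'$, with $P_j$ the union of the grids with $m\in\mathcal A\cap[1,2^j]$, and with $b=q+d$. Let the $\xi_j$ be independent and uniform on $[0,1]$.

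For $m\in\mathcal A$ with $2^{j-1}<m\le2^j$, the data do not involve $\xi_j$. Given the data and the other coordinates of $\xi$, the variable $\sqrt n\,a_\xi$ is therefore uniform on an interval of length $\sqrt n\int g_j\ge cm^\delta$. It follows that

$$p_m(\xi)=P_\xi\big(\sqrt n\,|\tilde a_m-a_\xi|\le m^{\delta/2}\big)$$

has expectation at most $Cm^{-\delta/2}$ over $\xi$.

List $\mathcal A$ as $m_1<m_2<\cdots$. Since $m_k\ge k$, the series $\sum_kp_{m_k}(\xi)/k$ has finite expectation. Fix a $\xi$ for which it converges. By Kronecker's lemma,

$$\frac1k\sum_{i\le k}p_{m_i}(\xi)\to0.$$

A bounded nonnegative sequence whose averages tend to zero tends to zero along a set of indices of density one. This proves the assertion for $g_\xi$. $\square$

### Proof of Theorem 3.7

By (2.1),

$$\mathbb E|B_m(f)|\le\frac{C\{K(2L)^q\}^{1-\alpha/q}}{KL^q}\le C(KN)^{-\alpha/q}.$$

This is $o(N^{-1/2})$ when $K/L^\tau\to\infty$. Part 1 follows from Markov's inequality and Lemma 2.1, applied conditionally on $m$.

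For part 2, take $\beta=0$ and apply Lemma 5.13(1) to the union of the $K$ designs. The regression functions $0$ and $g$ give identical laws for the design and data, and their intercepts differ by at least $c(KN)^{-\alpha/q}$. Under one of the two, any estimator errs by at least half this difference with probability at least $1/2$.

For normal errors, compare $a=0$ with $a=cN^{-1/2}$, taking $f=0$. The Kullback–Leibler divergence is at most $3^qc^2/(2\sigma^2)$. For small $c$ the total variation distance is thus at most $1/2$, which gives the last assertion. $\square$

### Proof of Theorem 3.8

*Part 1.* It suffices to treat $1/2<\alpha\le q/2$, since larger indices follow by inclusion. We first show that for the rule in one variable, with $\ell=q$,

$$\frac1{L+1}\sum_{m=L}^{2L}|B_m(g)|\le CL^{-\alpha-1/2},\qquad g\in\Lambda^\alpha(M). \tag{5.7}$$

This is an estimate of the kind used for lattice rules with a random number of nodes.

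In one dimension, the Fourier coefficient of $\nu_m$ at $k\ne0$ is $m$ if $m$ divides $k$, and zero otherwise. Write $[m,m']$ for the least common multiple. For any $|s_m|\le1$ and $t>1$, Parseval's identity and (5.1) give

$$\begin{aligned}\Big\|\psi_j*\sum_{m=L}^{2L}s_m\nu_m\Big\|_{L^2[0,1]}^2&\le4L^2\sum_{m,m'}\sum_{k\ne0}|\hat\psi_j([m,m']k)|^2\\&\le C_tL^22^{jt}\sum_{m,m'}[m,m']^{-t}.\end{aligned}$$

Grouping the pairs by their greatest common divisor,

$$\sum_{m,m'}[m,m']^{-t}\le L^{-2t}\sum_{d\le2L}d^t(2L/d)^2\le C_tL^{1-t}.$$

The norm is therefore at most $C_tL^{3/2}(2^j/L)^{t/2}$. Insert this in (5.2), using some $t>2\alpha$ when $2^j\le L$ and some $t\in(1,2\alpha)$ when $2^j>L$. The result is

$$\sum_{m=L}^{2L}m|B_m(g)|\le CL^{3/2-\alpha}+CL^{1-\alpha},$$

which proves (5.7).

Given $f$ on $S$, let $f_k$ be the function of $u_k$ obtained by applying the rules with sizes $m_1,\dots,m_{k-1}$ in the first $k-1$ variables and integrating out the last $q-k$. The error of the product rule is the telescoping sum $\sum_kB_{m_k}(f_k)$. The absolute weights of each rule have bounded sum, so $f_k\in\Lambda^\alpha(CM)$. Also $f_k$ is independent of $m_k$. By (5.7), the expected absolute error is at most

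$$CL^{-\alpha-1/2}=CN^{-(2\alpha+1)/(2q)}.$$

This is $o(N^{-1/2})$ when $\alpha>(q-1)/2$. Lemma 2.1 for rectangular grids completes the proof of part 1.

*Part 2.* Take $\beta=0$. Let $\phi\ge0$ be a nonzero smooth function with compact support in $(0,1)$. With independent random signs $\xi_{k,r}$, put

$$g(u)=\kappa(6L)^{-\alpha}\sum_{k=1}^q\sum_{r=0}^{6L-1}\xi_{k,r}\,\phi(6Lu_k-r).$$

As in (5.5), $g\in\Lambda^\alpha(M/2)$ for small $\kappa$.

In every realization of the design some factor $A_k$ has at most $3L$ points. Hence there are $3L$ signs, determined by the design, that do not affect the data. Given the design, the data and all other signs, the intercept $\int g$ is a constant plus

$$\kappa(6L)^{-\alpha-1}\Big(\int\phi\Big)\,\Xi,$$

where $\Xi$ is a sum of $3L$ independent signs.

The atoms of $\Xi$ are spaced two apart and have mass at most $\min\{1/2,(3L)^{-1/2}\}$. So any open interval of length $\sqrt{3L}/2$ has probability at most $1/2$. With conditional probability at least $1/2$, every estimator therefore errs by at least $cL^{-\alpha-1/2}$. Averaging shows that the same bound holds for some fixed choice of the signs. $\square$

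### Proof of Theorem 4.10

The matrix $\hat\Gamma$ is consistent by the law of large numbers, and $\hat\sigma^2$ is uniformly consistent by the proof of Lemma 2.1. That lemma is uniform in $\vartheta$, so the limit in Theorem 2.3 also holds when $\vartheta$ varies with $m$. Slutsky's theorem gives the first assertion of part 1. The second follows in the same way from Theorem 3.7 with $K=L+1$, after lowering $\alpha$ into $(\alpha_q,q/2)$ if necessary.

For part 2, take $g$ from Lemma 5.13(1) for the union of the grids with $L\le m\le2L$. The regression function $g$ produces the same law of the data as the regression function $0$, which belongs to the null hypothesis. Its intercept satisfies

$$\sqrt N\,a\ge cL^{\,q/2-\alpha(q+1)/q},$$

and this tends to infinity because $\alpha<\alpha_q$. $\square$
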